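# W-LALM REVISITED: A SHORT FIXED-POINT PROOF OF FULL-SEQUENCE CONVERGENCE IN WASSERSTEIN SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wasserstein linearized augmented Lagrangian method (W-LALM) minimizes a composite functional of a probability measure under linear expectation constraints. Its primal–dual iterates are known to converge to a saddle point. The existing proof constructs transport plans with three and four marginals, and it imports a weak lower semicontinuity theorem for geodesically convex functionals. We give a proof that needs neither. A pointwise comparison of two transport costs yields the one-step inequality. Adding two copies of that inequality cancels the objective and shows that every cluster point is a fixed point of the method, hence a saddle point. The assumptions, step-size range and conclusions are unchanged, and the Lyapunov estimate and $O(1/\varepsilon)$ residual bound are recovered as well. Apart from basic properties of couplings and Wasserstein distances, every ingredient is proved here.

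## 1 INTRODUCTION

Calibrating a posterior or an ensemble to prescribed averages leads to an optimization problem whose unknown is a probability measure. A basic model is

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \Phi(\mu):=\int V\,\mathrm d\mu+\mathcal H(\mu)\qquad\text{subject to}\qquad \mathcal C(\mu):=\int Ax\,\mathrm d\mu(x)-b=0. \tag{1}$$

Here $A\in\mathbb R^{m\times d}$, $b\in\mathbb R^m$, the potential $V$ is smooth and convex, and $\mathcal H$ is convex along generalized geodesics. Anonymous (2027) introduced W-LALM for this problem. Each iteration takes an explicit gradient step, an unconstrained Jordan–Kinderlehrer–Otto (JKO) step for $\mathcal H$ (Jordan et al., 1998), and a multiplier step. The main result of that paper, its Theorem 4.2, is that the whole primal–dual sequence converges to a saddle point.

The closest earlier results concern problems without constraints. Naldi & Savaré (2021) proved weak convergence of JKO iterates. For this purpose they established an Opial inequality in Wasserstein space and the weak lower semicontinuity of geodesically convex functionals. Salim et al. (2020) obtained a one-step inequality for the Wasserstein proximal gradient method, and Di Marino et al. (2025) refined it and proved convergence of the iterates. Both proximal-gradient analyses assume absolute continuity. The proof for W-LALM avoids that assumption by gluing transport plans, and then applies the two theorems of Naldi and Savaré. It is the only earlier proof of the result that we know.

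Two natural shortcuts do not apply directly. The first is to quote a Hilbert-space primal–dual theorem such as that of Condat (2013). However, the lift of $\mathcal H$ to a space of random variables need not be convex (see Ushiyama et al., 2026). The second is to use nonexpansiveness of the JKO map, recently proved by Cherf et al. (2026). That theorem requires its own differential argument along geodesics, and it does not by itself control the multiplier step.

We therefore ask: *can convergence of W-LALM be derived from its one-step inequality without passing to a weak limit in the objective?* It can, and the one-step inequality itself needs no gluing. Table 1 compares the two proofs.

Table 1: Ingredients of the two convergence proofs.

| Task | Anonymous (2027) | This paper |
|---|---|---|
| One-step inequality | Glued plans with three and four marginals | One pointwise bound, integrated twice |
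| Optimality of cluster points | Cited weak lower semicontinuity theorem | Sum of two one-step inequalities |
| Limit of the shifted subsequence | Separate compactness and Opial argument | Not needed |
| Opial inequality | Cited | Proved by one gluing and a truncation |
| JKO inequality | Cited | Standard proof included |

**Contributions.** The algorithm and the theorems are due to Anonymous (2027). Our contribution is the proof, which makes two changes.

- **A cost comparison replaces the glued plans.** After the forward step, the quadratic cost lies between $(1-\gamma L)\|x-y\|^2$ and $\|x-y\|^2$, up to terms that depend on one variable only. Such terms have the same integral under all couplings with given marginals. The two bounds can therefore be integrated against unrelated couplings. The underlying identity is the known relation between Bregman and quadratic transport costs (Carlier & Jimenez, 2007; Kainth et al., 2023; Rankin & Wong, 2024).
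- **A cancellation replaces weak lower semicontinuity.** We run one step from a cluster point and compare it with a step of the actual sequence. The objective values cancel, and only distances and a vanishing multiplier term remain. The resulting estimate is a perturbed form of the *nonspreading* inequality, which Kohsaka & Takahashi (2008) used to study fixed points in Banach spaces.

We retain the energy, the multiplier algebra and the residual estimate of Anonymous (2027). The factor $3/4$ in the step-size condition was already known in Euclidean space (He et al., 2020). Uniqueness of the cluster point follows the classical argument of Opial (1967).

**Organization.** Section 2 fixes the setting. Section 3 recalls the method and states the one-step inequality, and Section 4 states the convergence results. After the conclusion in Section 5, the appendix gives all proofs.

## 2 WASSERSTEIN BACKGROUND AND STANDING ASSUMPTIONS

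Write $\mathcal P_2=\mathcal P_2(\mathbb R^d)$ for the probability measures with finite second moment, and $\Gamma(\mu,\nu)$ for the couplings of $\mu$ and $\nu$. For $s\in\{1,2\}$, let

$$W_s^s(\mu,\nu):=\min_{\pi\in\Gamma(\mu,\nu)}\int\|x-y\|^s\,\mathrm d\pi .$$

The minimizers for $s=2$ form the set $\Gamma_o(\mu,\nu)$. The metric space $(\mathcal P_2,W_2)$ is complete, and two couplings with a common marginal can be glued into a joint law of three variables (Ambrosio et al., 2008, Proposition 7.1.5 and Lemma 5.3.2). Jensen's inequality gives

$$\|\mathcal C(\mu)-\mathcal C(\nu)\|\le\|A\|\,W_1(\mu,\nu)\le\|A\|\,W_2(\mu,\nu). \tag{2}$$

**Generalized geodesics.** Convexity of $\mathcal H$ along generalized geodesics means the following. For all $\eta,\nu_0,\nu_1\in\operatorname{dom}\mathcal H$, there are random vectors $X,X_0,X_1$ such that the law of $(X,X_i)$ lies in $\Gamma_o(\eta,\nu_i)$ for $i=0,1$, and

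$$\mathcal H\big(\operatorname{Law}((1-t)X_0+tX_1)\big)\le(1-t)\mathcal H(\nu_0)+t\mathcal H(\nu_1),\qquad t\in[0,1].$$

The measure $\eta$ is called the base.

**Weak convergence.** The notation $\mu_k\rightharpoonup_{\mathcal P_2^w}\mu$ means that $\int\zeta\,\mathrm d\mu_k\to\int\zeta\,\mathrm d\mu$ for all continuous $\zeta$ with $\zeta(x)=o(\|x\|^2)$ at infinity. A bound on second moments gives tightness and makes every such $\zeta$ uniformly integrable. Prokhorov's theorem therefore yields two standard facts (Ambrosio et al., 2008, Theorem 5.1.3, Lemma 5.1.7 and Proposition 7.1.5):

- Every $W_2$-bounded sequence has a subsequence that converges in $W_1$ to an element of $\mathcal P_2$.
- For a $W_2$-bounded sequence, convergence in $W_1$ implies convergence in $\mathcal P_2^w$.

We work under the hypotheses of Anonymous (2027) throughout.

**Assumption 2.1 (Standing assumptions).**

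1. *The potential $V$ is convex and differentiable, with $L$-Lipschitz gradient.*
2. *The functional $\mathcal H:\mathcal P_2\to(-\infty,+\infty]$ has $W_2$-dense domain, is $W_2$-lower semicontinuous, and is convex along generalized geodesics.*
3. *The Lagrangian $\mathcal L(\mu,p):=\Phi(\mu)+\langle p,\mathcal C(\mu)\rangle$ has a saddle point. This is a pair $(\mu^\star,\lambda^\star)$ such that $\mathcal C(\mu^\star)=0$ and $\mu^\star$ minimizes $\mathcal L(\cdot,\lambda^\star)$ over $\mathcal P_2$.*
4. *The parameters $\gamma,\rho>0$ satisfy $\delta:=1-\gamma L-\frac34\gamma\rho\|A\|^2>0$.*

The first component of any saddle point solves (1) and has finite objective value.

We use two known inequalities, both proved in Appendix B. The first is a case of Ambrosio et al. (2008, Theorem 4.1.2). The second is a form of Naldi & Savaré (2021, Theorem 5.1) for measures on $\mathbb R^d$.

**Lemma 2.2 (JKO inequality).** *For each $\eta\in\mathcal P_2$, the functional $G_\eta:=2\gamma\mathcal H+W_2^2(\eta,\cdot)$ has a unique minimizer $J\eta\in\operatorname{dom}\mathcal H$, and*

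$$G_\eta(J\eta)+W_2^2(J\eta,\nu)\le G_\eta(\nu)\qquad\text{for all }\nu\in\mathcal P_2. \tag{3}$$

**Lemma 2.3 (Opial inequality).** *Let $\nu,\sigma\in\mathcal P_2$. If $(\nu_n)$ is $W_2$-bounded and $W_1(\nu_n,\nu)\to0$, then*

$$\liminf_{n\to\infty}\big[W_2^2(\nu_n,\sigma)-W_2^2(\nu_n,\nu)\big]\ge W_2^2(\nu,\sigma). \tag{4}$$

## 3 THE METHOD AND ITS ONE-STEP INEQUALITY

For a multiplier $p\in\mathbb R^m$, define the forward map and the forward–backward map by

$$P_p(x):=x-\gamma\big(\nabla V(x)+A^\top p\big),\qquad T_p\mu:=J\big((P_p)_\#\mu\big).$$

Since $\gamma L<1$, the map $P_p$ is the identity minus a strict contraction. It is therefore a bijection of $\mathbb R^d$, and both it and its inverse are Lipschitz.

**Algorithm 1** (W-LALM; Anonymous, 2027). Start from any $(\mu_0,\lambda_0)\in\mathcal P_2\times\mathbb R^m$. With $c_k:=\mathcal C(\mu_k)$, iterate

$$\widehat\lambda_k=\lambda_k+\rho c_k,\qquad \mu_{k+1}=T_{\widehat\lambda_k}\mu_k,\qquad \lambda_{k+1}=\lambda_k+\rho c_{k+1}.$$

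Along the iterates, the next inequality is Lemma C.5 of Anonymous (2027). We state it for an arbitrary input because we will also apply it at a cluster point.

**Lemma 3.1 (One-step inequality).** *Let $\mu\in\mathcal P_2$, $p\in\mathbb R^m$ and $\mu^+=T_p\mu$. Choose any $\pi\in\Gamma_o((P_p)_\#\mu,\mu^+)$ and put*

$$S:=\int\|P_p^{-1}(z)-y\|^2\,\mathrm d\pi(z,y).$$

*Then $S\ge W_2^2(\mu,\mu^+)$, and for all $\nu\in\mathcal P_2$,*

$$W_2^2(\mu^+,\nu)+(1-\gamma L)S\le W_2^2(\mu,\nu)+2\gamma\big[\mathcal L(\nu,p)-\mathcal L(\mu^+,p)\big]. \tag{5}$$

*In particular, every fixed point of $T_p$ minimizes $\mathcal L(\cdot,p)$.*

We write $\pi_k$ and $S_k$ for these objects at step $k$. Anonymous (2027) defines $S_k$ as the integral of $\|x-y\|^2$ under a glued plan on triples $(x,z,y)$. Under that plan, $(z,y)$ has law $\pi_k$ and $z=P_{\widehat\lambda_k}(x)$ almost surely, so the two definitions agree.

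## 4 FIXED-POINT CONVERGENCE AND COMPLEXITY ANALYSIS

### 4.1 LYAPUNOV DESCENT AND FULL-SEQUENCE CONVERGENCE

Testing (5) at a saddle point gives descent of an energy. For a saddle point $q=(\mu^\star,\lambda^\star)$, define

$$E_k(q):=W_2^2(\mu_k,\mu^\star)+\frac\gamma\rho\|\lambda_k-\lambda^\star\|^2-\frac{\gamma\rho}2\|c_k\|^2,\qquad h_k:=\mathcal L(\mu_k,\lambda^\star)-\Phi(\mu^\star)\ge0 .$$

**Theorem 4.1 (Lyapunov descent).** *Under Assumption 2.1, for every saddle point $q$ and every $k\ge0$,*

$$E_{k+1}(q)+\delta S_k+2\gamma h_{k+1}+\frac{\gamma\rho}4\|c_k+c_{k+1}\|^2\le E_k(q), \tag{6}$$

$$E_k(q)\ge\Big(1-\frac{\gamma\rho}2\|A\|^2\Big)W_2^2(\mu_k,\mu^\star)+\frac\gamma\rho\|\lambda_k-\lambda^\star\|^2. \tag{7}$$

The first coefficient in (7) is at least $\delta$. The iterates are thus bounded, and their steps tend to zero.

Now let $(\bar\mu,\bar\lambda)$ be a cluster point. Two further uses of (5) show that, along the corresponding subsequence, $T_{\bar\lambda}\bar\mu$ is asymptotically at least as close to $\mu_k$ as $\bar\mu$ is. Lemma 2.3 then forces $T_{\bar\lambda}\bar\mu=\bar\mu$. This is the central step in the proof of the main theorem.

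**Theorem 4.2 (Full-sequence convergence).** *Under Assumption 2.1, the iterates of Algorithm 1 satisfy $\sum_kS_k<\infty$, $\sum_k\|c_k\|^2<\infty$ and $W_2(\mu_k,\mu_{k+1})\to0$. Moreover, for some saddle point $(\mu^\infty,\lambda^\infty)$,*

$$\mu_k\rightharpoonup_{\mathcal P_2^w}\mu^\infty,\qquad\lambda_k\to\lambda^\infty,\qquad\Phi(\mu_k)\to\Phi(\mu^\infty).$$

*The limit $\mu^\infty$ solves (1).*

### 4.2 RESIDUAL COMPLEXITY

The shorter argument also preserves the quantitative result. The squared Karush–Kuhn–Tucker (KKT) residual of Anonymous (2027) is

$$\mathcal R_{k+1}^2:=\|c_{k+1}\|^2+\int\Big\|\frac{z-y}\gamma+\nabla V(y)+A^\top\lambda_{k+1}\Big\|^2\mathrm d\pi_k(z,y).$$

The following is the bound in Theorem 4.4 of that paper.

**Corollary 4.3 (Residual complexity).** *Under Assumption 2.1, there is a finite $M>0$ with $\sum_{k\ge0}\mathcal R_{k+1}^2\le M$. Hence the average of the first $N$ squared residuals is at most $M/N$. For each $\varepsilon>0$, some $k<\lceil M/\varepsilon\rceil$ satisfies $\mathcal R_{k+1}^2\le\varepsilon$.*

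Anonymous (2027) also proves that saddle points are exactly the plan-valued KKT points. That equivalence does not involve the algorithm, and we neither use nor reprove it.

## 5 CONCLUSION

For W-LALM, the inequality that gives Lyapunov descent also identifies the cluster points. It follows from a pointwise comparison of costs, and its symmetrization eliminates the objective. Convexity and lower semicontinuity of $\mathcal H$ enter only through the JKO inequality (3). Like the original analysis, ours concerns exact JKO steps and does not bound the error of a particle discretization.

## A GUIDE TO THE APPENDIX

Appendix B proves the two known background inequalities, which the original proof cites. A reader who accepts them can go directly to Appendix C, which contains the entire convergence argument.

## B PROOFS OF THE BACKGROUND INEQUALITIES

**Proof of Lemma 2.2.** We follow the strong-convexity argument of Ambrosio et al. (2008). Put $r^2=\int\|y\|^2\,\mathrm d\nu$. The saddle inequality and the smoothness of $V$ give

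$$\mathcal H(\nu)\ge\Phi(\mu^\star)-\int V\,\mathrm d\nu-\langle\lambda^\star,\mathcal C(\nu)\rangle\ge-\frac L2r^2-O(1+r).$$

Also $W_2^2(\eta,\nu)\ge r^2-O(1+r)$. Since $\gamma L<1$, the infimum of $G_\eta$ is finite.

Fix $\nu_0,\nu_1\in\operatorname{dom}\mathcal H$ and $t\in(0,1)$. Choose $\eta_n\in\operatorname{dom}\mathcal H$ with $W_2(\eta_n,\eta)\to0$. Let $\sigma_n$ be the law of $(1-t)X_0+tX_1$ supplied by the convexity assumption with base $\eta_n$. Integrating the identity

$$\|x-(1-t)x_0-tx_1\|^2=(1-t)\|x-x_0\|^2+t\|x-x_1\|^2-t(1-t)\|x_0-x_1\|^2$$

and adding the convexity inequality for $2\gamma\mathcal H$ gives

$$G_{\eta_n}(\sigma_n)\le(1-t)G_{\eta_n}(\nu_0)+tG_{\eta_n}(\nu_1)-t(1-t)W_2^2(\nu_0,\nu_1).$$

The second moment of $\sigma_n$ is at most the larger of those of $\nu_0$ and $\nu_1$. Replacing $\eta_n$ by $\eta$ therefore changes each side by $o(1)$, and

$$\inf G_\eta\le(1-t)G_\eta(\nu_0)+tG_\eta(\nu_1)-t(1-t)W_2^2(\nu_0,\nu_1). \tag{8}$$

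With $t=1/2$, this shows that minimizing sequences are Cauchy and that there is at most one minimizer. Completeness and lower semicontinuity give a minimizer $J\eta$. To obtain (3) for $\nu\in\operatorname{dom}\mathcal H$, take $\nu_0=J\eta$ and $\nu_1=\nu$ in (8), subtract $\inf G_\eta$, divide by $t$, and let $t\downarrow0$. For other $\nu$, (3) is trivial. ∎

**Proof of Lemma 2.3.** As in Opial (1967) and Naldi & Savaré (2021), we expand a square and show that the cross term vanishes. By gluing, choose random vectors $X_n\sim\nu_n$, $Y_n\sim\nu$ and $Z_n\sim\sigma$ such that $(X_n,Y_n)$ is optimal for $W_1$ and $(X_n,Z_n)$ is optimal for $W_2$.

Put $\Delta_n=\|X_n-Y_n\|$. Then $\mathbb E\Delta_n\to0$ and $D^2:=\sup_n\mathbb E\Delta_n^2<\infty$. Expanding $\|(X_n-Y_n)+(Y_n-Z_n)\|^2$ gives

$$W_2^2(\nu_n,\sigma)\ge W_2^2(\nu_n,\nu)+W_2^2(\nu,\sigma)-2\,\mathbb E\big[\Delta_n(\|Y_n\|+\|Z_n\|)\big].$$

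For every $R>0$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[\Delta_n\|Y_n\|\big]\le R\,\mathbb E\Delta_n+D\Big(\int_{\|y\|>R}\|y\|^2\,\mathrm d\nu\Big)^{1/2}.$$

Letting $n\to\infty$ and then $R\to\infty$ shows that the left side tends to zero. The same argument applies to $Z_n$, whose law is also fixed. ∎

## C COMPLETE CONVERGENCE ANALYSIS

### C.1 The one-step inequality

**Proof of Lemma 3.1.** Put $U(x)=V(x)+\langle p,Ax-b\rangle$, so that $\mathcal L(\nu,p)=\int U\,\mathrm d\nu+\mathcal H(\nu)$ and $P:=P_p=\mathrm{Id}-\gamma\nabla U$. Let $\eta=P_\#\mu$ and $g=\gamma^2\|\nabla U\|^2-2\gamma U$. Both $U$ and $g$ grow at most quadratically, so all integrals below are finite.

Expanding the square gives

$$\|P(x)-y\|^2-g(x)-2\gamma U(y)=\|x-y\|^2-2\gamma\big[U(y)-U(x)-\langle\nabla U(x),y-x\rangle\big].$$

Since $U$ is convex with $L$-Lipschitz gradient, the bracket lies between $0$ and $\frac L2\|x-y\|^2$. Hence

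$$(1-\gamma L)\|x-y\|^2\ \le\ \|P(x)-y\|^2-g(x)-2\gamma U(y)\ \le\ \|x-y\|^2. \tag{9}$$

Integrate the upper bound against an optimal coupling of $\mu$ and $\nu$. Under this coupling, $(P(x),y)$ has marginals $\eta$ and $\nu$. Adding $2\gamma\mathcal H(\nu)$ gives

$$G_\eta(\nu)\le W_2^2(\mu,\nu)+2\gamma\mathcal L(\nu,p)+\int g\,\mathrm d\mu .$$

Integrate the lower bound against the law of $(P^{-1}(z),y)$ under $\pi$. This law couples $\mu$ and $\mu^+$ at quadratic cost $S$, so $S\ge W_2^2(\mu,\mu^+)$. Since $\pi$ is optimal, adding $2\gamma\mathcal H(\mu^+)$ gives

$$G_\eta(\mu^+)\ge(1-\gamma L)S+2\gamma\mathcal L(\mu^+,p)+\int g\,\mathrm d\mu .$$

Substituting these two bounds into (3) proves (5). If $\mu^+=\mu$, the distances to $\nu$ cancel in (5), leaving $\mathcal L(\mu,p)\le\mathcal L(\nu,p)$. ∎

### C.2 Descent and convergence

**Proof of Theorem 4.1.** Apply (5) at step $k$ with $\nu=\mu^\star$:

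$$W_2^2(\mu_{k+1},\mu^\star)-W_2^2(\mu_k,\mu^\star)+(1-\gamma L)S_k+2\gamma h_{k+1}\le-2\gamma\langle\lambda_k-\lambda^\star+\rho c_k,\,c_{k+1}\rangle .$$

By the multiplier update, the other two terms of $E_k(q)$ change in total by

$$2\gamma\langle\lambda_k-\lambda^\star,c_{k+1}\rangle+\frac{\gamma\rho}2\big(\|c_k\|^2+\|c_{k+1}\|^2\big).$$

Adding this quantity to both sides yields

$$\begin{aligned}E_{k+1}(q)-E_k(q)+(1-\gamma L)S_k+2\gamma h_{k+1}&\le\gamma\rho\Big(\tfrac12\|c_k\|^2+\tfrac12\|c_{k+1}\|^2-2\langle c_k,c_{k+1}\rangle\Big)\\&=\gamma\rho\Big(\tfrac34\|c_{k+1}-c_k\|^2-\tfrac14\|c_k+c_{k+1}\|^2\Big).\end{aligned}$$

By (2), $\|c_{k+1}-c_k\|^2\le\|A\|^2S_k$, which gives (6). Also by (2), $\|c_k\|\le\|A\|W_2(\mu_k,\mu^\star)$, which gives (7). ∎

**Proof of Theorem 4.2.** By (6) and (7), the iterates are bounded in $(\mathcal P_2,W_2)\times\mathbb R^m$, and $E_k(q)$ converges for every saddle point $q$. Moreover, $S_k$, $h_{k+1}$ and $\|c_k+c_{k+1}\|^2$ are summable. In particular, $W_2(\mu_k,\mu_{k+1})\to0$. The parallelogram law gives

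$$2\|c_{k+1}\|^2\le\|c_k+c_{k+1}\|^2+\|A\|^2S_k, \tag{10}$$

so $\sum_k\|c_k\|^2<\infty$. Hence $\Phi(\mu_k)=\Phi(\mu^\star)+h_k-\langle\lambda^\star,c_k\rangle$ tends to the optimal value of (1).

By the compactness facts in Section 2, it remains to show that the sequence has only one cluster point in $(\mathcal P_2,W_1)\times\mathbb R^m$, and that this point is a saddle point.

*Every cluster point is a saddle point.* Suppose that $(\mu_k,\lambda_k)\to(\bar\mu,\bar\lambda)$ along a subsequence. Then $\mathcal C(\bar\mu)=0$ by (2), and $\widehat\lambda_k\to\bar\lambda$ along the subsequence.

Put $\sigma=T_{\bar\lambda}\bar\mu$. Apply (5) to the step $\mu_k\mapsto\mu_{k+1}$ with $\nu=\sigma$, and to the step $\bar\mu\mapsto\sigma$ with $\nu=\mu_{k+1}$. Add the two inequalities and drop the nonnegative $S$ terms. The values $\Phi(\sigma)$ and $\Phi(\mu_{k+1})$ are finite and cancel, leaving

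$$2W_2^2(\mu_{k+1},\sigma)\le W_2^2(\mu_k,\sigma)+W_2^2(\mu_{k+1},\bar\mu)+2\gamma\big\langle\widehat\lambda_k-\bar\lambda,\ \mathcal C(\sigma)-c_{k+1}\big\rangle .$$

The last term tends to zero along the subsequence. All distances here are bounded and $W_2(\mu_k,\mu_{k+1})\to0$, so replacing $\mu_{k+1}$ by $\mu_k$ changes their squares by $o(1)$. Thus, along the subsequence,

$$W_2^2(\mu_k,\sigma)-W_2^2(\mu_k,\bar\mu)\le o(1).$$

Lemma 2.3 gives $\sigma=\bar\mu$. So $\bar\mu$ is a fixed point of $T_{\bar\lambda}$, and by Lemma 3.1 it minimizes $\mathcal L(\cdot,\bar\lambda)$. Therefore $(\bar\mu,\bar\lambda)$ is a saddle point.

*The cluster point is unique.* Let $q=(\mu,\lambda)$ and $q'=(\mu',\lambda')$ be cluster points. Both are saddle points, so $E_k(q')-E_k(q)$ converges. Evaluate its limit along a subsequence tending to $q$. Lemma 2.3 gives

$$\lim_{k\to\infty}\big[E_k(q')-E_k(q)\big]\ge W_2^2(\mu,\mu')+\frac\gamma\rho\|\lambda-\lambda'\|^2 .$$

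Exchanging $q$ and $q'$ reverses the sign of the left side and preserves the right side. Hence the right side is zero, and $q=q'$. ∎

### C.3 The residual bound

**Proof of Corollary 4.3.** With $x=P_{\widehat\lambda_k}^{-1}(z)$, the vector inside the integral defining $\mathcal R_{k+1}^2$ equals

$$\frac{x-y}\gamma+\nabla V(y)-\nabla V(x)+\rho A^\top(c_{k+1}-c_k).$$

Its $L^2(\pi_k)$ norm is at most $B\sqrt{S_k}$, where $B=\gamma^{-1}+L+\rho\|A\|^2$. Fix a saddle point $q$. By (10) and (6),

$$\mathcal R_{k+1}^2\le\Big(B^2+\tfrac12\|A\|^2\Big)S_k+\tfrac12\|c_k+c_{k+1}\|^2\le K\big(E_k(q)-E_{k+1}(q)\big),$$

where $K=\max\big\{(B^2+\tfrac12\|A\|^2)/\delta,\ 2/(\gamma\rho)\big\}$. Summing over $k$ and using $E_k(q)\ge0$ proves the claim for any positive $M\ge KE_0(q)$. ∎
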